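\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Ns}{N_{\mathrm{sim}}}
\newcommand{\Ni}{N_{\mathrm{in}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\range}{range}

\begin{document}

\begin{abstract}
An incrementally stable control system can be replaced, on a compact invariant set, by a finite symbolic model that is approximately bisimilar to it. For a fixed precision and a short sampling period $\tau$, the usual lattice model has order $\tau^{-n}$ states, where $n$ is the state dimension. In this paper we ask how many states are needed when, as in the definition of Pola, Girard and Tabuada, matching transitions may carry different labels. The answer depends on the shape of the input set. Let $s$ be the Minkowski asymmetry of its convex hull. For incrementally stable, continuously differentiable control--affine systems with $m<n$ independent inputs in a compact set, and no equilibrium of the convexified dynamics on the boundary of the invariant set, the smallest model has $\Theta(\tau^{-1-\lceil s\rceil})$ states at every sufficiently fine fixed precision. The exponent is $2$ for a box or a ball, in every dimension, and $m+1$ for a simplex. For the same systems, simulation in both directions has exponent $1$ and input--preserving bisimulation has exponent $m+1$. For general incrementally stable nonlinear systems with compact input set we determine the size up to a factor of order $1/\tau$, and up to a constant under a condition on the drift.
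\end{abstract}

\title[Input asymmetry and the size of symbolic models]{Input asymmetry and the size of approximately bisimilar symbolic models under fast sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}
A symbolic model replaces a differential equation by a graph on which verification and synthesis problems can be solved algorithmically. Pola, Girard and Tabuada \cite{PGT08} proved that an incrementally stable control system, sampled with a long enough period, is approximately bisimilar to such a model with any prescribed precision. They thereby obtained a two--sided counterpart of the approximate simulation results of \cite{Tab08}. The states of their model form a lattice, and they point to its cardinality as one of the main obstacles to computation. The obstacle grows as the sampling period $\tau$ decreases. Later work bearing on it falls into three groups:
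\begin{itemize}
\item[(i)] \textbf{Lattice models}: Lyapunov functions permit arbitrarily short periods \cite{GPT10}, at the price of order $\tau^{-n}$ states in dimension $n$;
\item[(ii)] \textbf{Alternatives to a fine lattice}: multiscale models \cite{GGM16}, multirate models \cite{SG18} and models whose states are input sequences \cite{LGG13,ZAG15} have been proposed to reduce the cost;
\item[(iii)] \textbf{Lower bounds}: limits on the size of abstractions of autonomous discrete--time systems are derived in \cite{DG25}. Related limits for automata that count approximately are proved in \cite{ABJ22,Wan24}.
\end{itemize}
A comparison with these works is given in the last section.

In this paper we fix the precision and ask how the size of the \emph{smallest} approximately bisimilar model grows as $\tau\to0$. The model may be any finite transition system. We use the definition of bisimulation in \cite{PGT08}, under which a transition may be matched by one with a different label. This freedom turns out to change the answer. It brings in the Minkowski asymmetry of a convex set, which is the least factor by which the set must be dilated to contain a translate of its reflection.

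\emph{Let $k\geq1$ be the largest asymmetry, rounded up, of the convexified velocity sets of an incrementally globally asymptotically stable system with compact input set, on a compact invariant set. We construct approximately bisimilar models with $O(\tau^{-k-1})$ states. At fine enough precision every model has $\Omega(\tau^{-k})$ states, and $\Omega(\tau^{-k-1})$ states under a condition on the drift.} That condition holds for control--affine systems with fewer inputs than states, under the regularity assumptions of Section~\ref{sec:affine}. For such systems with a box of inputs, the input set used in \cite[Section~5]{PGT08}, the optimal size is quadratic in the sampling rate whatever the dimension. We also find their optimal exponents for one weaker and one stronger notion of equivalence. An example with on/off actuators illustrates the results.

\section{Control systems, stability and asymmetry}
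\subsection{Notations}
The symbol $\Vert\cdot\Vert$ denotes the Euclidean norm; another norm would only rescale the precision. Linear functions on $\R^n$ are written as row vectors. The convex and affine hulls of a set $A$ are $\conv A$ and $\aff A$, and $\dim A$ is the dimension of $\aff A$. Sums of sets are Minkowski sums. The symbols $O$, $\Omega$ and $\Theta$ refer to the limit $\tau\to0$, with the system and the precision fixed.

\subsection{Control systems}
\begin{definition}\label{def:sys}
A \emph{control system} is a triple $\Sigma=(X,U,f)$, where:
\begin{itemize}
\item $U\subset\R^m$ is a nonempty compact set of inputs;
\item $f:\R^n\times U\to\R^n$ is continuous, and Lipschitz in $x$ on compact sets, uniformly in $u$;
\item $X\subset\R^n$ is nonempty, compact, and forward invariant for $\dot\bx=f(\bx,\bu)$ under all measurable inputs $\bu$ with values in $U$.
\end{itemize}
\end{definition}
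Finite sets $U$, and hence switched systems, are allowed. We write $\bx(t,x,\bu)$ for the solution starting at $x$. Let $M\geq1$ bound $\Vert f\Vert$ on $X\times U$ and let $\kappa>0$ be a Lipschitz constant on $X$. The \emph{velocity set} at $x$ is
\[
F(x):=\conv f(x,U).
\]
For $x\in X$ and $h>0$, the bound $\Vert\bx(t,x,\bu)-x\Vert\leq Mt$ gives:
\begin{equation}\label{eq:euler}
\Vert\bx(h,x,\bu)-x-ha\Vert\leq\frac{\kappa Mh^2}{2},\qquad a:=\frac1h\int_0^h f(x,\bu(t))\,dt\in F(x).
\end{equation}
Every $a\in F(x)$ is obtained in this way from a piecewise--constant input. We call $x\in X$ a \emph{drift point} if $0\notin\aff F(x)$.

\subsection{Stability notions}
System $\Sigma$ is \emph{incrementally globally asymptotically stable} ($\delta$--GAS) if it is forward complete and there is a $\mathcal{KL}$ function $\beta$ such that
\[
\Vert\bx(t,x,\bu)-\bx(t,y,\bu)\Vert\leq\beta(\Vert x-y\Vert,t)
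\]
for all $t\geq0$, $x,y\in\R^n$ and all inputs $\bu$. Since $U$ is compact, the following converse theorem applies.

\begin{theorem}[\cite{Ang02}; see {\cite[Theorem 2.5]{PGT08}}]\label{th:lyap}
If $\Sigma$ is $\delta$--GAS, there are a smooth function $V$ on $\R^n\times\R^n$, $\mathcal K_\infty$ functions $\alpha_1,\alpha_2$ and a continuous positive definite function $\alpha_3$ such that, for all $x,y\in\R^n$ and $u\in U$:
\begin{gather*}
\alpha_1(\Vert x-y\Vert)\leq V(x,y)\leq\alpha_2(\Vert x-y\Vert),\\
\frac{\partial V}{\partial x}f(x,u)+\frac{\partial V}{\partial y}f(y,u)\leq-\alpha_3(\Vert x-y\Vert).
\end{gather*}
\end{theorem}
We scale $V$ so that $\partial V/\partial x$ and $\partial V/\partial y$ have norm at most $1$ on $\conv X\times\conv X$.

\subsection{Minkowski asymmetry}
\begin{definition}
The \emph{asymmetry} $s(C)$ of a nonempty compact convex set $C$ is the least $s\geq0$ for which some point $c$ satisfies $-(C-c)\subseteq s(C-c)$, or equivalently:
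\begin{equation}\label{eq:asym}
(s+1)c\in v+sC\qquad\text{for every }v\in C.
\end{equation}
\end{definition}
Such a point $c$ lies in $C$, and \eqref{eq:asym} remains true when $s$ is increased. Asymmetry is invariant under injective affine maps, and it vanishes only for singletons. For other sets $1\leq s(C)\leq\dim C$. The left equality characterizes centrally symmetric sets and the right one characterizes simplices \cite{Gru63}. We set:
\begin{equation}\label{eq:k}
k=k(\Sigma):=\max_{x\in X}\,\lceil s(F(x))\rceil\in\{0,1,\dots,n\}.
\end{equation}
Thus $k\geq1$ unless the input has no effect on $X$. Condition \eqref{eq:asym} passes to Hausdorff limits, so the maximum in \eqref{eq:k} is attained on a relatively open subset of $X$.

\section{Approximate bisimulation and model size}
A \emph{transition system} $T=(Q,L,\longrightarrow,H)$ consists of a set of states $Q$, a set of labels $L$, a transition relation $\longrightarrow\,\subseteq Q\times L\times Q$ and an output function $H:Q\to\R^n$. Sampling $\Sigma$ with period $\tau>0$ gives the transition system $T_\tau(\Sigma):=(Q_1,L_1,\longrightarrow_1,H_1)$, where:
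\begin{itemize}
\item $Q_1=X$;
\item $L_1$ is the set of measurable functions $[0,\tau]\to U$;
\item $x\xrightarrow{\bu}_1x'$ if $x'=\bx(\tau,x,\bu)$;
\item $H_1(x)=x$.
\end{itemize}
In the \emph{digital} variant, $L_1$ contains only the constant functions. All statements and proofs below apply to both variants.

\begin{definition}[{\cite[Definition 3.2]{PGT08}}]\label{def:bisim}
A relation $R\subseteq Q_1\times Q_2$ is an \emph{$\varepsilon$--approximate bisimulation} between transition systems $T_1$ and $T_2$ if every $(q_1,q_2)\in R$ satisfies:
\begin{itemize}
\item[(i)] $\Vert H_1(q_1)-H_2(q_2)\Vert\leq\varepsilon$;
\item[(ii)] for each $q_1\xrightarrow{l_1}_1p_1$ there is $q_2\xrightarrow{l_2}_2p_2$ with $(p_1,p_2)\in R$;
\item[(iii)] for each $q_2\xrightarrow{l_2}_2p_2$ there is $q_1\xrightarrow{l_1}_1p_1$ with $(p_1,p_2)\in R$.
\end{itemize}
The systems are \emph{$\varepsilon$--bisimilar} if some such $R$ relates every state of each system to a state of the other.
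\end{definition}
We denote by $N(\tau,\varepsilon)$ the least number of states of a transition system that is $\varepsilon$--bisimilar to $T_\tau(\Sigma)$, with the value $\infty$ if there is no finite one.

\section{Small approximately bisimilar symbolic models}\label{sec:upper}
In this section $\Sigma$ is $\delta$--GAS and $\varepsilon>0$ is fixed. The model will update its output once per block of $K$ steps, where $K\tau$ stays bounded away from zero, so that a coarse set of outputs suffices. We first identify what has to be achieved over one block. Given $(x,q)\in X\times X$, we write:
\[
\xi:=\frac{\partial V}{\partial x}(x,q),\qquad\zeta:=\frac{\partial V}{\partial y}(x,q),\qquad\Gamma:=\max_{u\in U}\big(\xi f(x,u)+\zeta f(q,u)\big).
\]
Let $\omega:=\alpha_1(\varepsilon/2)$, so that $V(x,q)\leq\omega$ implies $\Vert x-q\Vert\leq\varepsilon/2$.

\begin{lemma}\label{lem:block}
There are $\mu\in(0,1/3]$ and $h_0>0$, satisfying
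\begin{equation}\label{eq:h0}
Mh_0\leq\varepsilon/2,\qquad\kappa Mh_0\leq\mu,\qquad4(M+1)h_0\leq\omega,
\end{equation}
with the following property. Let $0<h\leq h_0$, $x,q,x',q'\in X$, $a\in F(x)$ and $b\in F(q)$. If $V(x,q)\leq\omega$ and
\[
\Vert x'-x-ha\Vert\leq3\mu h,\qquad\Vert q'-q-hb\Vert\leq3\mu h,\qquad\xi a+\zeta b\leq\Gamma+\mu,
\]
then $V(x',q')\leq\omega$.
\end{lemma}
\begin{proof}
By Theorem~\ref{th:lyap} and compactness, there is $\mu\in(0,1/3]$ with $\Gamma\leq-8\mu$ at all pairs of $X\times X$ where $V\geq\omega/2$. The hypotheses imply that $\Vert x'-x\Vert$ and $\Vert q'-q\Vert$ are at most $(M+1)h$. The gradient of $V$ is uniformly continuous on $\conv X\times\conv X$. We can therefore choose $h_0$ satisfying \eqref{eq:h0} and so small that the first--order Taylor remainder of $V$ over any such displacement is at most $\mu h$.

If $V(x,q)<\omega/2$, then $V(x',q')\leq\omega/2+2(M+1)h\leq\omega$. Otherwise:
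\[
V(x',q')-V(x,q)\leq h(\xi a+\zeta b)+6\mu h+\mu h\leq h(\Gamma+8\mu)\leq0.\qedhere
\]
\end{proof}

For $\eta>0$ let $X_\eta$ be a maximal $\eta$--separated subset of $X$. It is within $\eta$ of every point of $X$, and its cardinality is at most a constant times $\eta^{-n}$ for small $\eta$. Let $\pi:\R^n\to X_\eta$ select a nearest point. If $h\leq h_0$, $\eta\leq\mu h/2$, $q\in X$, $b\in F(q)$ and $\Vert\tilde b-b\Vert\leq\mu$, then:
\begin{equation}\label{eq:round}
\Vert\pi(q+h\tilde b)-q-hb\Vert\leq3\mu h.
\end{equation}
Indeed, $q+hb$ is within $\mu h/2$ of $X$ by \eqref{eq:euler} and \eqref{eq:h0}, so $q+h\tilde b$ is within $2\mu h$ of $X_\eta$. For such $\eta$ we also have $V(x,\pi(x))\leq\eta\leq\omega$ for all $x\in X$.

Given $\tau\leq h_0$, set:
\[
K:=\lfloor h_0/\tau\rfloor,\qquad h:=K\tau\in[h_0/2,h_0],\qquad\eta:=\mu h_0/4.
\]
Choose a finite set $U_\mu\subseteq U$ such that each $u\in U$ has some $v\in U_\mu$ with $\Vert f(\cdot,u)-f(\cdot,v)\Vert\leq\mu$ on $X$. Neither $X_\eta$ nor $U_\mu$ depends on $\tau$.

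During a block the model keeps the summary of Misra and Gries \cite{MG82} of the labels it has read. A \emph{summary} is a function $\sigma:U_\mu\to\{0,1,2,\dots\}$ with at most $k$ nonzero values. To read a letter $v$, add one to $\sigma(v)$; if $k+1$ values are now nonzero, subtract one from each of them. Call the result $\sigma\oplus v$. The summary of a word is obtained by reading it from $\sigma=0$.

For $q\in X_\eta$ fix a point $c(q)$ satisfying \eqref{eq:asym} with $C=F(q)$ and $s=k$. Each forgotten letter is replaced by the velocity $c(q)$. With $|\sigma|:=\sum_v\sigma(v)$, the mean velocity assigned to a block is thus:
\[
b(q,\sigma):=\frac1K\Big(\sum_{v\in U_\mu}\sigma(v)f(q,v)+(K-|\sigma|)\,c(q)\Big).
\]
This may be far from the true mean velocity. It is, however, compatible with the number of occurrences of each letter taken separately.

\begin{lemma}\label{lem:MG}
Let $\sigma$ be the summary of a word of length $K$ in which the letter $v$ occurs $j$ times. Then $K\,b(q,\sigma)\in j\,f(q,v)+(K-j)F(q)$. In particular $b(q,\sigma)\in F(q)$.
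\end{lemma}
\begin{proof}
The word splits into the letters counted by $\sigma$ and the discarded groups, each made of $k+1$ distinct letters. A letter $w$ counted by $\sigma$ contributes $f(q,w)$ to $Kb(q,\sigma)$, and a group contributes $(k+1)c(q)$. If the group contains $v$, it does so once, and $(k+1)c(q)\in f(q,v)+kF(q)$ by \eqref{eq:asym}. For any other group we use $(k+1)c(q)\in(k+1)F(q)$. The claim follows by adding the contributions, since $F(q)$ is convex.
\end{proof}

We can now define the symbolic model $T_{\tau,\varepsilon}(\Sigma):=(Q_2,L_2,\longrightarrow_2,H_2)$, where:
\begin{itemize}
\item $Q_2$ is the set of triples $(q,t,\sigma)$ with $q\in X_\eta$, $0\leq t<K$, and $\sigma$ the summary of a word of length $t$;
\item $L_2=U_\mu$;
\item $(q,t,\sigma)\xrightarrow{v}_2(q,t+1,\sigma\oplus v)$ if $t<K-1$;
\item $(q,K-1,\sigma)\xrightarrow{v}_2\big(\pi(q+h\,b(q,\sigma\oplus v)),0,0\big)$;
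\item $H_2(q,t,\sigma)=q$.
\end{itemize}

\begin{theorem}\label{th:upper}
Let $\Sigma$ be $\delta$--GAS and let $\varepsilon>0$. For every $\tau\leq h_0$, the model $T_{\tau,\varepsilon}(\Sigma)$ is $\varepsilon$--bisimilar to $T_\tau(\Sigma)$ and has at most $|X_\eta|\,|U_\mu|^k\,(h_0/\tau)^{k+1}$ states.
\end{theorem}
Each state has $|U_\mu|$ outgoing transitions, so the number of transitions is $O(\tau^{-k-1})$ as well. In the proof, a transition is never matched by copying its label. It is matched by an extremal move chosen at the start of the block, in the manner of the extremal aiming of Krasovskii and Subbotin \cite{KS88}.

\begin{proof}
A summary occurring in $Q_2$ is specified by $k$ pairs from $U_\mu\times\{0,\dots,K-1\}$, which gives the count.

Call $(x,q)\in X\times X_\eta$ an \emph{anchor} if $V(x,q)\leq\omega$. For each anchor let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of $\zeta f(q,\cdot)$ on $U$. Fix $v^*\in U_\mu$ and $u^*\in U$ such that:
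\begin{equation}\label{eq:star}
\zeta f(q,v^*)\leq\lambda_-+\mu,\qquad\zeta f(q,u^*)=\lambda_+.
\end{equation}
The definition of $\Gamma$ yields:
\begin{equation}\label{eq:xi}
\xi f(x,u)\leq\Gamma-\lambda_-\quad\text{for all }u\in U,\qquad\xi f(x,u^*)\leq\Gamma-\lambda_+.
\end{equation}
A \emph{play} of length $t\leq K$ from this anchor is a sequence $(\bu_1,v_1),\dots,(\bu_t,v_t)$ in $L_1\times L_2$ such that, for each $i$, we have $v_i=v^*$ or $\bu_i\equiv u^*$. Its \emph{outcome} is the pair of states reached from $x$ under $\bu_1,\dots,\bu_t$ and from $(q,0,0)$ under $v_1,\dots,v_t$. Let $R$ be the set of outcomes of all plays of length less than $K$, from all anchors.

We claim that the outcome $(x',(q',0,0))$ of a play of length $K$ is also in $R$. Let $j$ be the number of indices with $v_i=v^*$. At the other $K-j$ indices $\bu_i\equiv u^*$. Let $a$ be the average in \eqref{eq:euler} for the concatenated input, and let $b=b(q,\sigma)$, with $\sigma$ the summary of $v_1\cdots v_K$. By \eqref{eq:xi}, and by Lemma~\ref{lem:MG} and \eqref{eq:star}:
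\begin{align*}
K\,\xi a&\leq K\Gamma-j\lambda_--(K-j)\lambda_+,\\
K\,\zeta b&\leq j(\lambda_-+\mu)+(K-j)\lambda_+.
\end{align*}
Hence $\xi a+\zeta b\leq\Gamma+\mu$. The other hypotheses of Lemma~\ref{lem:block} follow from \eqref{eq:euler} and \eqref{eq:round}. So $(x',q')$ is an anchor, and its empty play proves the claim.

We now check Definition~\ref{def:bisim}. During a play the state of $\Sigma$ moves by at most $Mh_0\leq\varepsilon/2$, and $\Vert x-q\Vert\leq\varepsilon/2$, so (i) holds. A transition of $T_\tau(\Sigma)$ labeled $\bu$ is matched by extending the play with $(\bu,v^*)$. A transition of the model labeled $v$ is matched by extending it with $(u^*,v)$. By the claim, this proves (ii) and (iii). Finally, $x\in X$ is related to $(\pi(x),0,0)$, and each state $(q,t,\sigma)$ occurs in the outcome of a play from the anchor $(q,q)$ with all $\bu_i\equiv u^*$.
\end{proof}

\section{Lower bounds on the size of symbolic models}\label{sec:lower}
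We now consider arbitrary models. No stability assumption is needed until Theorem~\ref{th:main}. The first lemma concerns a graph carrying several potentials, any one of which can be raised quickly at the next step. If the graph is small, some path raises all of them as if there were only $r$ to take turns. The argument is related to the potential method of Wang \cite{Wan24}; see Section~\ref{sec:disc}.

\begin{lemma}\label{lem:graph}
Let $r,d\geq1$ be integers, $K$ a positive multiple of $r$, $\gamma\in(0,1)$ and $B\geq0$. For $i=1,\dots,d$ let $a_i\geq-B$ and $b_i+(r-1)a_i\geq r(1-\gamma)$. Consider a finite directed graph with a root $q_0$, and real functions $\phi_1,\dots,\phi_d$ on its vertices that vanish at $q_0$. Suppose that:
\begin{itemize}
\item[(i)] if $q$ is reachable from $q_0$ in fewer than $K$ steps then, for each $i$, the increment $\phi_i(p)-\phi_i(q)$ is at least $a_i$ on every edge $q\to p$, and at least $b_i$ on some edge $q\to p$;
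\item[(ii)] every path $q_0\to\cdots\to q_K$ has pairwise distinct vertices and satisfies $\min_i\phi_i(q_K)\leq(1-3\gamma)K$.
\end{itemize}
Then the graph has at least $\big(\gamma K/(d\Delta)\big)^{r+1}$ vertices, where $\Delta:=r(B+1)$.
\end{lemma}
\begin{proof}
Let $z_1,\dots,z_d$ be independent and uniform on $[0,\gamma K]$, and put
\[
g(q):=\min_i\,(\phi_i(q)+z_i).
\]
Call the index $i$ \emph{urgent} at $q$ if $\phi_i(q)+z_i\leq g(q)+\Delta$, and call $q$ \emph{crowded} if more than $r$ indices are urgent there. If $q$ is crowded, there are an index $i$ and $r$ other indices $j$ with $z_j\in z_i+\phi_i(q)-\phi_j(q)+[0,\Delta]$. Conditioning on $z_i$ and summing over the choices of indices, we get for each fixed $q$:
\begin{equation}\label{eq:prob}
\Pr[q\text{ is crowded}]\leq d^{\,r+1}\big(\Delta/(\gamma K)\big)^r.
\end{equation}

For given $z$, build a path from $q_0$ in $K/r$ rounds of $r$ steps. If a round starts at a vertex $q$ that is not crowded, devote one step to each index $i$ urgent at $q$, taking an edge that raises $\phi_i$ by at least $b_i$. Choose the remaining steps arbitrarily. Over the round an urgent potential gains at least $b_i+(r-1)a_i\geq r(1-\gamma)$. For any other index, $\phi_i+z_i$ ends above $g(q)+\Delta-rB=g(q)+r$. Thus $g$ gains at least $r(1-\gamma)$. If a round starts at a crowded vertex, move arbitrarily; $g$ then changes by at least $-rB\geq r(1-\gamma)-\Delta$.

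Let $J$ be the number of rounds starting at crowded vertices. Since $g(q_0)\geq0$ and $z_i\leq\gamma K$, condition (ii) gives:
\[
(1-\gamma)K-J\Delta\leq g(q_K)\leq(1-2\gamma)K.
\]
Hence $J\geq\gamma K/\Delta$. The path repeats no vertex, so for every $z$ at least $\gamma K/\Delta$ vertices are crowded. Taking expectations and using \eqref{eq:prob} completes the proof.
\end{proof}

The potentials will be obtained from the following certificates.

\begin{definition}
Let $C\subset\R^n$ be nonempty, compact and convex, and let $r\geq1$ be an integer. An \emph{$r$--test} for $C$ is a finite family of affine functions $\ell_1,\dots,\ell_d$ such that:
\[
\max_C\ell_i+(r-1)\min_C\ell_i=r\quad\text{for all }i,\qquad\max_{v\in C}\,\min_i\ell_i(v)<1.
\]
The test is \emph{linear} if all the $\ell_i$ are linear.
\end{definition}

\begin{lemma}\label{lem:test}
\textup{(a)} If $s(C)>r-1$, then $C$ has an $r$--test, which can be chosen linear if $0\notin\aff C$. \textup{(b)} If $C$ lies on no line through the origin, then $C$ has a linear $1$--test.
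\end{lemma}
\begin{proof}
By compactness it suffices to find, for each $c\in C$, a function $\ell$ with the required normalization and $\ell(c)<1$.

(a) Since \eqref{eq:asym} fails for $s=r-1$, some $v\in C$ has $rc-v\notin(r-1)C$. By separation there is a linear $\theta$ with $\theta(rc-v)<(r-1)\min_C\theta$. Therefore
\[
r\,\theta c<\max_C\theta+(r-1)\min_C\theta.
\]
Adding a constant to $\theta$ changes both sides equally, and we choose the constant that makes the right side equal to $r$. If $0\notin\aff C$, every affine function agrees on $C$ with a linear one.

(b) Some $v\in C$ is not a multiple of $c$. Take a linear function that vanishes at $c$ and is positive at $v$, and scale it to have maximum $1$ on $C$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $\Sigma$ be a control system and suppose that $C=F(x_0)$ has an $r$--test, for some $x_0\in X$. There are $c_0,\varepsilon_0,\tau_0>0$ such that $N(\tau,\varepsilon)\geq c_0\tau^{-r}$ for all $\varepsilon\leq\varepsilon_0$ and $\tau\leq\tau_0$. If the test is linear and $0\notin C$, the same holds with $\tau^{-r-1}$ in place of $\tau^{-r}$.
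\end{theorem}
\begin{proof}
Write $\ell_i(v)=\theta_iv+\nu_i$ and choose $\gamma\in(0,1)$ with $\max_C\min_i\ell_i\leq1-5\gamma$. Choose $\varrho>0$ such that, for all $i$, all $u\in U$ and all $x\in X$ within $\varrho$ of $x_0$:
\begin{equation}\label{eq:freeze}
|\ell_i(f(x,u))-\ell_i(f(x_0,u))|\leq\gamma.
\end{equation}
If $0\notin C$, separation lets us also arrange that $\theta_0f(x,u)\geq1$ for these $x$ and $u$, for some linear $\theta_0$. Set $h_1:=\varrho/(2M)$ and $\tau_0:=h_1/r$. Choose $\varepsilon_0\leq\varrho/4$ with $4\varepsilon_0\Vert\theta_i\Vert\leq\gamma h_1$ for $i=1,\dots,d$. Given $\tau\leq\tau_0$, let $K$ be the largest multiple of $r$ with $K\tau\leq h_1$. Then $K\tau\geq h_1/2$.

Consider a model with finite state set $Q$ that is $\varepsilon$--bisimilar to $T_\tau(\Sigma)$ through a relation $R$, where $\varepsilon\leq\varepsilon_0$. Each set $S_q:=\{x:(x,q)\in R\}$ is nonempty and has diameter at most $2\varepsilon$. Pick $q_0$ with $x_0\in S_{q_0}$ and define:
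\[
\psi_i(q):=\frac1\tau\Big(\sup_{S_q}\theta_i-\sup_{S_{q_0}}\theta_i\Big),\qquad a_i:=\min_C\ell_i-\gamma,\qquad b_i:=\max_C\ell_i-\gamma.
\]
Then $b_i+(r-1)a_i=r(1-\gamma)$, and we take $B:=\max_i|a_i|$.

By Definition~\ref{def:bisim}(iii), any path $q_0\to\cdots\to q_t$ of the model is matched by a trajectory of $\Sigma$ from $x_0$ with samples $x_j\in S_{q_j}$. Let $q$ be reachable from $q_0$ in fewer than $K$ steps. Every trajectory of duration $\tau$ from $S_q$ then stays within $2\varepsilon+MK\tau\leq\varrho$ of $x_0$. Integrating \eqref{eq:freeze}, every transition from $x\in S_q$ to $x'$ satisfies:
\begin{equation}\label{eq:incr}
\theta_i(x'-x)/\tau+\nu_i\geq a_i.
\end{equation}
For a constant input maximizing $\ell_i(f(x_0,\cdot))$, inequality \eqref{eq:incr} holds with $b_i$ in place of $a_i$.

Given an edge $q\to p$, every $x\in S_q$ has a successor in $S_p$, again by condition (iii). Taking the supremum over $x$ in \eqref{eq:incr} gives:
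\begin{equation}\label{eq:every}
\psi_i(p)-\psi_i(q)+\nu_i\geq a_i\qquad\text{for every edge }q\to p.
\end{equation}
By condition (ii), the successor of any $x\in S_q$ under the maximizing input lies in $S_p$ for some successor $p$ of $q$. There are finitely many such $p$, so taking the supremum over $x$ gives:
\begin{equation}\label{eq:some}
\psi_i(p)-\psi_i(q)+\nu_i\geq b_i\qquad\text{for some edge }q\to p.
\end{equation}
Next consider a path $q_0\to\cdots\to q_K$ and a matching trajectory with input $\bu$. Let $\bar v\in C$ be the average of $f(x_0,\bu(\cdot))$ over $[0,K\tau]$. By \eqref{eq:freeze} and the choice of $\varepsilon_0$:
\[
\psi_i(q_K)+K\nu_i\leq\frac{\theta_i(x_K-x_0)+2\varepsilon\Vert\theta_i\Vert}{\tau}+K\nu_i\leq K\big(\ell_i(\bar v)+2\gamma\big).
\]
Consequently:
\begin{equation}\label{eq:end}
\min_i\big(\psi_i(q_K)+K\nu_i\big)\leq(1-3\gamma)K.
\end{equation}

Form the graph on $Q\times\{0,\dots,K\}$ with root $(q_0,0)$, with edges $(q,t)\to(p,t+1)$ whenever $q\to p$ and $t<K$, and with potentials $\phi_i(q,t):=\psi_i(q)+t\nu_i$. By \eqref{eq:every}--\eqref{eq:end}, Lemma~\ref{lem:graph} applies and gives
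\[
(K+1)|Q|\geq\big(\gamma K/(d\Delta)\big)^{r+1}.
\]
Since $K\geq h_1/(2\tau)$, the first bound follows.

If the test is linear and $0\notin C$, then all $\nu_i$ vanish. The argument for \eqref{eq:every} shows that $\sup_{S_q}\theta_0$ increases by at least $\tau$ at each of the first $K$ steps of any path from $q_0$, so these steps repeat no state. Lemma~\ref{lem:graph} then applies to the graph of the model itself, with $\phi_i=\psi_i$, and gives the second bound.
\end{proof}

The two sections together yield the main result of the paper.

\begin{theorem}\label{th:main}
Let $\Sigma$ be a $\delta$--GAS control system with $k=k(\Sigma)\geq1$. For every sufficiently small $\varepsilon>0$, the size $N(\tau,\varepsilon)$ is $O(\tau^{-k-1})$ and $\Omega(\tau^{-k})$. Moreover,
\[
N(\tau,\varepsilon)=\Theta\big(\tau^{-k-1}\big)
\]
under either of the following conditions:
\begin{itemize}
\item[(i)] the maximum in \eqref{eq:k} is attained at a drift point, as happens whenever drift points are dense in $X$;
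\item[(ii)] $k=1$, and for some $x\in X$ the set $F(x)$ neither contains the origin nor lies on a line through it.
\end{itemize}
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}. At a point attaining \eqref{eq:k} we have $s(F(x))>k-1$. Lemma~\ref{lem:test}(a) provides a $k$--test there, and a linear one at a drift point. Under (ii), Lemma~\ref{lem:test}(b) provides a linear $1$--test. Theorem~\ref{th:lower} gives the stated lower bound in each case.
\end{proof}

\section{Weaker and stronger notions of equivalence}
The same tools apply to two neighboring notions. A \emph{two--way simulation} consists of two possibly different relations. One satisfies (i) and (ii) of Definition~\ref{def:bisim} and relates every state of $T_1$ to some state of $T_2$. The other satisfies (i) and (iii) and relates every state of $T_2$ to some state of $T_1$. A bisimulation is \emph{input--preserving} if both systems have the same labels and $l_1=l_2$ in (ii) and (iii), as required in \cite{GP07,GPT10}. Let $\Ns(\tau,\varepsilon)$ and $\Ni(\tau,\varepsilon)$ be the corresponding least numbers of states of a model of $T_\tau(\Sigma)$. Clearly $\Ns\leq N\leq\Ni$.

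\begin{theorem}\label{th:other}
Let $\Sigma$ be $\delta$--GAS. Let $D$ be the largest dimension of $F(x)$, and $E$ the largest dimension of its linear span, over $x\in X$. For every sufficiently small $\varepsilon>0$:
\begin{itemize}
\item[(a)] $\Ns(\tau,\varepsilon)=\Theta(\tau^{-1})$, provided that $0\notin F(x_0)$ for some $x_0\in X$;
\item[(b)] $\Ni(\tau,\varepsilon)$ is $O(\tau^{-\min\{n,D+1\}})$ and $\Omega(\tau^{-E})$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Modify $T_{\tau,\varepsilon}(\Sigma)$ so that it stores only the first label $v$ of a block, and ends the block at $\pi(q+hb)$ with $b=f(q,v)$. It has $O(K)$ states. Define one relation by the plays with all $v_i=v^*$, and another by the plays with all $\bu_i\equiv u^*$. At the end of a block, \eqref{eq:star} and \eqref{eq:xi} give $\xi a\leq\Gamma-\lambda_-$ and $\zeta b\leq\lambda_-+\mu$ in the first case. They give $\xi a\leq\Gamma-\lambda_+$ and $\zeta b\leq\lambda_+$ in the second. In both cases Lemma~\ref{lem:block} produces a new anchor, and the last paragraph of the proof of Theorem~\ref{th:upper} shows that the relations form a two--way simulation.

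For the lower bound choose $\varrho>0$ and a linear $\theta_0$ with $\theta_0f(x,u)\geq1$ for all $u\in U$ and all $x\in X$ within $\varrho$ of $x_0$. Let $\varepsilon\leq\varrho/4$, and suppose that a model has $P$ states, with $M(P+1)\tau\leq\varrho/2$. A trajectory of $P$ steps from $x_0$ is simulated by a path containing a cycle, whose outputs are within $\varepsilon+MP\tau$ of $x_0$. Endless repetition of this cycle is simulated by a trajectory of $\Sigma$ that always stays within $2\varepsilon+M(P+1)\tau\leq\varrho$ of $x_0$. Along it $\theta_0\bx(t)$ is unbounded, a contradiction. Hence $P+1>\varrho/(2M\tau)$.

(b) For $\bu\in L_1$ let $\bar f(q,\bu)$ be the average of $f(q,\bu(\cdot))$ over $[0,\tau]$. Whenever $a$ and $b$ are averages of $f(x,\cdot)$ and $f(q,\cdot)$ under the same input, we have $\xi a+\zeta b\leq\Gamma$.

The bound $O(\tau^{-n})$ is the lattice construction of \cite{GPT10}. In the present setting, take $h=\tau$, $\eta=\mu\tau/2$, the states $X_\eta$ and the transitions $q\xrightarrow{\bu}\pi(q+\tau\bar f(q,\bu))$. By Lemma~\ref{lem:block} and \eqref{eq:round}, the relation $V(x,q)\leq\omega$ is an input--preserving bisimulation.

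For the bound $O(\tau^{-D-1})$, return to the values of $K,h,\eta$ in Section~\ref{sec:upper}. For each $q\in X_\eta$ fix $w_q\in F(q)$ and a lattice in the linear span of $F(q)-w_q$ that is within $\mu$ of every point of that span. Replace the summary by a point $y$ of this lattice, equal to zero at the start of a block. The label $\bu$ adds to $y$ a lattice point nearest to $\bar f(q,\bu)-w_q$, and the block ends at $\pi(q+h\tilde b)$ with $\tilde b=w_q+y/K$. Keep only the states reachable from those of the form $(q,0,0)$. Since $\Vert y\Vert\leq(2M+1)K$, there are $O(K^{D+1})$ of them. Define plays by using the same label on both sides. Then $\tilde b$ is within $\mu$ of the true average $b$, so \eqref{eq:round} and Lemma~\ref{lem:block} again produce a new anchor at the end of each block. The outcomes of these plays form the required relation.

For the lower bound we may assume $E\geq1$. Choose $x_0$ and $u_1,\dots,u_E$ with the vectors $f(x_0,u_i)$ linearly independent. Delete from both systems all labels except these constant ones. An input--preserving bisimulation remains a bisimulation, now for the digital system with inputs $\{u_1,\dots,u_E\}$. The velocity set of that system at $x_0$ is a simplex of dimension $E-1$ whose affine hull misses the origin. If $E\geq2$, apply Lemma~\ref{lem:test}(a) and Theorem~\ref{th:lower} with $r=E-1$. If $E=1$, apply (a).
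\end{proof}

\section{Control--affine systems}\label{sec:affine}
In this section we consider systems of the form $\dot x=f_0(x)+G(x)u$ and assume that:
\begin{itemize}
\item $f_0$ and $G$ are continuously differentiable, and $G(x)$ has rank $m\geq1$ on $X$;
\item $\conv U$ has nonempty interior in $\R^m$;
\item $0\notin F(x)$ for every $x$ on the boundary of $X$.
\end{itemize}
The last assumption holds when $X$ has a smooth boundary on which all velocities point strictly inward. The exponents can now be read from the input set and the dimensions.

\begin{theorem}\label{th:affine}
Let $\Sigma$ be a $\delta$--GAS control--affine system satisfying these assumptions, and let $s:=s(\conv U)$. For every sufficiently small $\varepsilon>0$:
\[
\Ns(\tau,\varepsilon)=\Theta(\tau^{-1}),\qquad\Ni(\tau,\varepsilon)=\Theta\big(\tau^{-\min\{n,m+1\}}\big).
\]
If $m<n$, then:
\[
N(\tau,\varepsilon)=\Theta\big(\tau^{-1-\lceil s\rceil}\big).
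\]
If $m=n$, then $N(\tau,\varepsilon)=\Theta(\tau^{-2})$ when $s=1$ and $n\geq2$, and $N(\tau,\varepsilon)=\Theta(\tau^{-n})$ when $s>n-1$.
\end{theorem}
No condition on the drift appears in the statement, because for $m<n$ stability forces a drift point to exist.

\begin{proof}
Each $F(x)$ is an injective affine image of $\conv U$. Hence $D=m$, $k=\lceil s\rceil$, and every point of $X$ attains \eqref{eq:k}. Theorem~\ref{th:other}(a) applies at any boundary point of $X$.

Suppose that $m<n$ and fix $u\in U$. The images of $X$ under the flow of $f(\cdot,u)$ are nested compact sets whose diameters tend to zero. Their intersection is therefore an equilibrium $x^*$, which is asymptotically stable by $\delta$--GAS. It is interior to $X$, because $0\in F(x^*)$. Choose $w\notin\range G(x^*)$. The matrix $[G(x)\;w]$ has rank $m+1$ on a neighborhood of $x^*$ contained in $X$. By Brockett's theorem \cite{Bro83}, the values of a $C^1$ vector field on any neighborhood of an asymptotically stable equilibrium cover a neighborhood of the origin. So $f(x,u)=\lambda w$ for some $\lambda>0$ and some $x$ in our neighborhood. Then $\aff F(x)=\lambda w+\range G(x)$ misses the origin. Thus $x$ is a drift point and $E=m+1$, and Theorems~\ref{th:main}(i) and~\ref{th:other}(b) apply.

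Suppose that $m=n$. Then $E=n$, and Theorem~\ref{th:other}(b) gives $\Ni=\Theta(\tau^{-n})$. If $s=1$ and $n\geq2$, Theorem~\ref{th:main}(ii) applies at any boundary point. If $s>n-1$, then $k=n$, so $N=\Omega(\tau^{-n})$, while $N\leq\Ni$.
\end{proof}

\begin{example}
Consider $\dot x=Ax+Gu$, with $A$ Hurwitz and $G$ of rank $m<n$. One may think of the temperatures in a building with $m$ on/off heaters. The system is $\delta$--GAS, and a large sublevel set $X$ of a quadratic Lyapunov function for $A$ meets the assumptions above. Suppose that at most $p$ heaters can be on together, where $1\leq p\leq m$. Then:
\[
\conv U=C_p:=\{u\in[0,1]^m:u_1+\dots+u_m\leq p\}.
\]
We claim that $s(C_p)=m/p$. Put $z=(s+1)c$ in \eqref{eq:asym}. Taking for $v$ the unit vectors shows that all $z_i\geq1$, and taking $v=0$ gives $\sum_iz_i\leq sp$. Hence $s\geq m/p$. Conversely $z=(1,\dots,1)$ works for $s=m/p$, because $z-C_p\subseteq[0,1]^m\subseteq(m/p)C_p$. Theorem~\ref{th:affine} gives, for small $\varepsilon$:
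\[
N(\tau,\varepsilon)=\Theta\big(\tau^{-1-\lceil m/p\rceil}\big).
\]
For $m=6$ and any $n\geq7$, the exponents of $1/\tau$ are:
\begin{center}
\begin{tabular}{l|cccc}
 & $p=1$ & $p=2$ & $p=3,4,5$ & $p=6$\\ \hline
lattice model & $n$ & $n$ & $n$ & $n$\\
smallest input--preserving model & $7$ & $7$ & $7$ & $7$\\
smallest bisimilar model & $7$ & $4$ & $3$ & $2$\\
smallest two--way similar model & $1$ & $1$ & $1$ & $1$
\end{tabular}
\end{center}
Allowing more combinations of heaters lowers the exponent. Forbidding just one of the $64$ combinations, the one with all heaters on, raises it from $2$ to $3$.
\end{example}

\section{Discussion}\label{sec:disc}
We return to the three groups of results listed in the introduction.

\textbf{Lattice models:} The models of \cite{PGT08,GPT10} round the state after every step. The rounding error must be absorbed by the contraction available in one period, which forces a mesh of order $\tau$ \cite[Theorem~4.1]{GPT10}. Theorem~\ref{th:upper} improves on the resulting $\tau^{-n}$ whenever $k+1<n$, and it uses a finite set of labels without requiring incremental input--to--state stability. The labels of this model are not the inputs applied to $\Sigma$: a move of the model is refined to the input $u^*$, which depends on the state measured at the start of the block. When labels must be applied as they are, as in \cite{GPT10}, Theorem~\ref{th:affine} shows that, for the systems it covers, the lattice has the optimal exponent exactly when $m\geq n-1$.

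\textbf{Alternatives to a fine lattice:} The idea of combining a coarse lattice with long time intervals is due to earlier work on multiscale and multirate models \cite{GGM16,SG18}. Those models have transitions that last several control periods. Unfolding such a transition by recording its input word would take exponentially many states in the block length. Models built on input sequences \cite{LGG13,ZAG15} need a memory covering a fixed time span, so their size is also exponential in $1/\tau$. The model of Section~\ref{sec:upper} keeps every step of $T_\tau(\Sigma)$ and has polynomial size. Its summary is that of \cite{MG82}. What is added here is Lemma~\ref{lem:MG}, and its use to match transitions when the side that moves first may change at every step.

\textbf{Lower bounds:} The rate--distortion bounds of \cite{DG25} concern the average accuracy of abstractions of autonomous systems over a finite horizon, and they involve neither inputs nor branching. In method, the closest work is \cite{Wan24}. It proves that a layered automaton estimating all letter counts of a word of length $K$ over $d$ letters, within $K/(3(d-1))$, needs width of order $K^{d-1}$ for fixed $d$. This is the discrete counterpart of our bound for a simplex of velocities, and hence of the lower bound for $\Ni$. Labeling a state by the extreme values compatible with it appears in \cite{ABJ22,Wan24}, and summing a potential over offsets appears in \cite{Wan24}. In Lemma~\ref{lem:graph} the number $d$ of potentials is decoupled from the exponent, the rate needed to detect $s(C)>r-1$ is retained, and the graph need not be layered. To our knowledge, no connection between Minkowski asymmetry and the size of symbolic models has been noted before.

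Two questions are left open.

(i) When neither condition of Theorem~\ref{th:main} holds, its bounds differ by a factor of order $1/\tau$. Among the systems of Section~\ref{sec:affine}, the only unresolved ones are the fully actuated systems with $1<s\leq n-1$.

(ii) We have not optimized the dependence on $\varepsilon$. The constant in Theorem~\ref{th:upper} is in general exponential in $n$. Some such dependence is unavoidable, since the outputs of any model must come within $\varepsilon$ of every point of $X$. The gain over a lattice is therefore established only for $\tau$ small relative to the precision.

\end{document}
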